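\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sat}{sat}

\title{Generic Exactness of Linear Penalty Functions for Finitely Many Uniformly Smooth Constraints in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this article we study finite systems of equality and inequality constraints on an infinite dimensional Hilbert
space. The derivatives of the constraints are assumed to be bounded and uniformly continuous. We prove that the
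systems satisfying a uniform constraint qualification form an open and dense set in the topology of uniform $C^1$
convergence. For every consistent system from this set, and every Lipschitz continuous objective function that is
bounded below, the $\ell_1$ penalty function is globally exact. Moreover, for large values of the penalty parameter
it has no infeasible stationary points with small constraint violation. Analogous results hold for bounded mappings
that are required to take values in a closed semialgebraic set. No compactness, convexity or Fredholm assumptions are
made. An example shows that affine perturbations of the constraints do not suffice.
\end{abstract}

\section{Introduction}

Exact penalization, which goes back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}, replaces a constrained
optimization problem by a single unconstrained one. In finite dimensions the global theory of this method is well
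understood. Dolgopolik \cite{Dolgopolik} proved that, for lower semicontinuous data, a linear penalty function is
globally exact if and only if it is non-degenerate and is exact at every globally optimal solution. Three examples
from the same paper show that this principle fails in the space $\ell_2$.

In infinite dimensions, sufficient conditions for global exactness usually rely on a nonlocal error bound, on a
uniform estimate of the rate of steepest descent of the penalty term, or on the Palais--Smale condition
\cite{Demyanov, Dolgopolik, Zaslavski}. The stability of exactness under perturbations has also been studied
\cite{ZaslavskiStab}. However, these assumptions are regarded as very restrictive and rarely satisfied
(see the introduction to \cite{DolgopolikWP}). For this reason they were replaced in \cite{DolgopolikWP} by a
well-posedness assumption, which concerns one objective function at a time.

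In finite dimensions constraint qualifications hold generically, as a consequence of Sard's theorem
\cite{Jongen, Spingarn}. In a Hilbert space Sard's theorem is false \cite{Kupka}, and Smale's version of it
\cite{Smale} does not apply to mappings with values in $\mathbb{R}^m$. The closest substitute is the theorem of Azagra
and Cepedello Boiso \cite{AzagraCepedello}, extended in \cite{ADG}: every continuous mapping from $\ell_2$ to
$\mathbb{R}^m$ is a uniform limit of smooth mappings without critical points. This theorem controls neither the
derivative of the perturbation nor the \textit{almost} critical points, and without compactness it is the almost
critical points that destroy exactness. By Ekeland's principle they cannot be removed altogether. The quantitative
transversality theorems of Yomdin \cite{Yomdin} and Donaldson \cite{Donaldson} do control such points, but with
constants that depend on the dimension.

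Our goal is to show that the restrictive assumptions listed above hold for an open and dense set of constraints. We
consider the problem
$$
  \min f(x) \quad \text{subject to} \quad g(x) \in K \eqno (\mathcal{P})
$$
and the linear penalty function
$$
  F_{\lambda}(x) = f(x) + \lambda \varphi(x), \qquad \varphi(x) = \min_{p \in K} |g(x) - p|_*.
$$
Here $X$ is an infinite dimensional real Hilbert space, not necessarily separable, and
$g \colon X \to \mathbb{R}^m$ has a bounded and uniformly continuous derivative. The set $K \subset \mathbb{R}^m$ is
nonempty and closed, and $|\cdot|_*$ is any norm on $\mathbb{R}^m$. For
$K = \{ 0 \}^l \times (-\infty, 0]^{m - l}$ and the $\ell_1$ norm one gets the classical $\ell_1$ penalty function.

The main result (Theorem~\ref{ThMain}) is a uniform transversality theorem. It applies when $K$ is a finite union of
convex polyhedra, and also when $K$ is semialgebraic and $g$ is bounded. It states that an arbitrarily $C^1$-small
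perturbation of $g$ satisfies a constraint qualification with one and the same constant at all almost feasible
points, and that this property persists under further small perturbations. If the perturbed problem is feasible, then
its penalty function is exact for \textit{all} Lipschitz continuous objective functions that are bounded below.

The article has the following structure. Section~\ref{SectRegularity} relates the uniform constraint qualification to
exactness, and shows that for equality constraints it is necessary for stable exactness. In
Section~\ref{SectGeneric} we state the main theorem and reduce it to a statement about one constraint on a
submanifold. That statement is proved in Section~\ref{SectConstruction}.

The sufficient conditions in Section~\ref{SectRegularity} follow standard arguments
\cite{Demyanov, Dolgopolik, Ioffe}. We borrow the idea of treating the constraints one at a time from
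\cite{Auroux, Donaldson}. We also use the Lasry--Lions regularization \cite{LasryLions}, the Lipschitz contractibility
of the Hilbert sphere \cite{AzagraRetr, Benyamini}, and a classical embedding of the hyperbolic space into a Hilbert
sphere \cite{Faraut}. The new contribution is Theorem~\ref{ThMain} and the construction behind it.

\section{Uniform Regularity and Exact Penalization}
\label{SectRegularity}

In this section we introduce the uniform constraint qualification and describe its connection with exactness.

We write $\| \cdot \|$ for the norm of $X$ and $|\cdot|$ for the Euclidean norm. The distance from a point to a set
in either norm is $d(\cdot, \cdot)$, and $B(x, r)$ is a closed ball. We fix a $C^{\infty}$ function
$\chi \colon \mathbb{R} \to [0, 1]$ such that $\chi(t) = 1$ if and only if $t \le 0$, and $\chi(t) = 0$ for
$t \ge 1$. As in \cite{Dolgopolik}, put
$$
  \Omega = g^{-1}(K), \qquad \Omega_{\delta} = \{ x \in X \mid \varphi(x) < \delta \}, \qquad
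  f^* = \inf_{x \in \Omega} f(x).
$$
We call $F_{\lambda}$ \textit{exact} if $\inf_X F_{\lambda} = f^*$ for some $\lambda \ge 0$. In this case, for all
larger $\lambda$ the global minimizers of $F_{\lambda}$ are precisely the globally optimal solutions of
$(\mathcal{P})$. The \textit{rate of steepest descent} of a function $F$ is
$$
  F^{\downarrow}(x) = \liminf_{y \to x} \frac{F(y) - F(x)}{\| y - x \|},
$$
and a point $x$ is \textit{inf-stationary} if $F^{\downarrow}(x) \ge 0$.

\subsection{Uniformly Regular Constraints}

Let $\mathcal{G}$ be the set of all Fr\'echet differentiable mappings $g \colon X \to \mathbb{R}^m$ whose derivative
$Dg$ is bounded and uniformly continuous. Let $\mathcal{G}_b$ consist of the bounded mappings from $\mathcal{G}$. Put
$$
  \| g \|_1 = \sup_{x \in X} |g(x)| + \sup_{x \in X} \| Dg(x) \| \in [0, +\infty].
$$
The metric $\min\{ 1, \| g - \tilde{g} \|_1 \}$ makes $\mathcal{G}$ a complete metric space, in which $\mathcal{G}_b$
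is open and closed. Recall that $v$ is a \textit{proximal normal} to $K$ at $p \in K$ if $p$ is a nearest point of $K$
to $p + tv$ for some $t > 0$.

\begin{definition} \label{DefRegular}
A mapping $g \in \mathcal{G}$ is \textit{uniformly regular with respect to} $K$, with constant $\eta > 0$, if
$$
  \| Dg(x)^* v \| \ge \eta |v|
$$
whenever $p \in K$, $|g(x) - p| \le \eta$, and $v$ is a proximal normal to $K$ at $p$. If $K = \{ 0 \}$, we simply
say that $g$ is \textit{uniformly regular}.
\end{definition}

Thus, $g$ is uniformly regular if the gradients of its components are uniformly linearly independent wherever
$|g(x)|$ is small.

\begin{proposition} \label{PrpBasic}
Let $g$ be uniformly regular with respect to $K$ with constant $\eta$.
\begin{enumerate}
\item Any $\tilde{g} \in \mathcal{G}$ with $\| \tilde{g} - g \|_1 \le \eta / 2$ is uniformly regular with respect to
$K$ with constant $\eta / 2$.

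\item If $d(g(x), K) \le \eta$, then $\Omega \ne \emptyset$ and $d(x, \Omega) \le d(g(x), K) / \eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first statement follows from the triangle inequality. For the second one, put $\psi = d(g(\cdot), K)$ and take
$\eta' \in (0, \eta)$. By Ekeland's principle \cite{Ekeland} there exists $y$ such that
$\psi(y) + \eta' \| y - x \| \le \psi(x)$ and $\psi^{\downarrow}(y) \ge - \eta'$.

Suppose that $\psi(y) > 0$, and let $p$ be a nearest point of $K$ to $g(y)$. Then $v = g(y) - p$ is a proximal normal
and $|v| \le \eta$. The function $|g(\cdot) - p|$ majorizes $\psi$ and coincides with it at $y$. Its gradient at $y$
is $Dg(y)^* v / |v|$. Hence $\psi^{\downarrow}(y) \le - \eta$, which is impossible. Thus $y \in \Omega$, and it
remains to let $\eta' \to \eta$.
\end{proof}

\subsection{Sufficient Conditions for Exact Penalization}

\begin{theorem} \label{ThExact}
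Let $g \in \mathcal{G}$ be uniformly regular with respect to $K$, and let $\Omega \ne \emptyset$. Then there exist
$a, \delta > 0$ such that
\begin{equation} \label{Descent}
  \varphi^{\downarrow}(x) \le - a, \qquad \varphi(x) \ge a \, d(x, \Omega) \qquad
  \forall x \in \Omega_{\delta} \setminus \Omega.
\end{equation}
Moreover, if $f \colon X \to \mathbb{R}$ is Lipschitz continuous with constant $L_f$, then the following statements
hold.
\begin{enumerate}
\item For $\lambda > L_f / a$ every locally optimal solution of $(\mathcal{P})$ is a local minimizer of
$F_{\lambda}$, and $F_{\lambda}$ has no inf-stationary points in $\Omega_{\delta} \setminus \Omega$.

\item If $f$ is bounded below, then $F_{\lambda}$ is exact. Namely, $\inf_X F_{\lambda} = f^*$ for all
$\lambda \ge \max\{ L_f / a, (f^* - \inf_X f) / \delta \}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta$ be the constant of uniform regularity. Choose $c > 0$ with $|\cdot| \le c |\cdot|_*$, and put
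$a = \delta = \eta / (3c)$. Fix $x \in \Omega_{\delta} \setminus \Omega$, and write $g(x) = p + z$ with $p \in K$ and
$|z|_* = \varphi(x)$.

For $t \in (0, 1]$ the mapping $g - (1 - t) z$ is uniformly regular with respect to $K$ with constant $\eta / 2$. Its
value at $x$ lies within $t |z| \le \eta / 2$ of $K$. By Proposition~\ref{PrpBasic} there exists $x_t$ with
$g(x_t) - (1 - t) z \in K$ and $\| x_t - x \| \le 3 t |z| / \eta$. Therefore
$$
  \varphi(x_t) \le (1 - t) \varphi(x), \qquad \| x_t - x \| \le t \varphi(x) / a.
$$
Letting $t \to 0$ gives the first inequality in \eqref{Descent}, and taking $t = 1$ gives the second one.

It follows that $F_{\lambda}^{\downarrow}(x) \le L_f - \lambda a$, and that $F_{\lambda}(x) \ge f(x_1)$ for
$\lambda \ge L_f / a$. Here $x_1 \in \Omega$, and $x_1 \to x^*$ whenever $x \to x^* \in \Omega$. This proves the first
statement. It also shows that $F_{\lambda} \ge f^*$ on $\Omega_{\delta}$. Outside $\Omega_{\delta}$ one has
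$F_{\lambda} \ge \inf_X f + \lambda \delta$, which proves the second statement.
\end{proof}

\begin{remark}
(i) By \eqref{Descent} there are no infeasible sequences with $\liminf \varphi(x_n) = 0$ and
$\liminf \varphi^{\downarrow}(x_n) \ge 0$. In particular, $\varphi$ satisfies the generalized Palais--Smale condition
of \cite{Dolgopolik}.

\noindent(ii) Let $x_0$ be feasible and $\lambda > \max\{ L_f / a, (f(x_0) - \inf_X f) / \delta \}$. Then every
inf-stationary point $x$ with $F_{\lambda}(x) \le F_{\lambda}(x_0)$ lies in $\Omega_{\delta}$, and is therefore
feasible.
\end{remark}

\subsection{A Necessary Condition for Stable Exactness}

For equality constraints, uniform regularity cannot be weakened if exactness is to survive small errors in the data.

\begin{theorem} \label{ThNecessary}
Let $K = \{ 0 \}$, $g \in \mathcal{G}$ and $\Omega \ne \emptyset$. Then $g$ is uniformly regular if and only if, for
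all $\tilde{g}$ in some neighbourhood of $g$, the set $\tilde{g}^{-1}(0)$ is nonempty and the penalty function
$f + \lambda |\tilde{g}|_*$ is exact for every bounded Lipschitz continuous function $f$.
\end{theorem}

\begin{proof}
The ``only if'' part follows from Proposition~\ref{PrpBasic} and Theorem~\ref{ThExact}.

Suppose that $g$ is not uniformly regular, and fix $t > 0$. There exist $x_0$ and a unit vector $v$ with
$|g(x_0)| \le t$ and $\| Dg(x_0)^* v \| \le t$. Put $\psi = \langle v, g - g(x_0) \rangle$. Choose $\rho \in (0, 1)$
such that $\| \nabla \psi \| \le 2t$ on $B(x_0, \rho)$, and define
$$
  \tilde{g}(x) = g(x) - g(x_0) +
  \chi\Big( \frac{2 \| x - x_0 \|}{\rho} - 1 \Big) \big( t \| x - x_0 \|^2 - \psi(x) \big) v.
$$
Then $\| \tilde{g} - g \|_1 = O(t)$. Near $x_0$ one has $\langle v, \tilde{g}(x) \rangle = t \| x - x_0 \|^2$, so
$x_0$ is an isolated point of $\tilde{\Omega} = \tilde{g}^{-1}(0)$.

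Take a unit vector $e \in \ker D\tilde{g}(x_0)$, and let $f = - \min\{ 1, d(\cdot, \tilde{\Omega}) \}$. Then $f = 0$
on $\tilde{\Omega}$. On the other hand, for any $\lambda$ the penalty function equals $- s + o(s)$ at $x_0 + se$ as
$s \to +0$. Hence it is not exact.
\end{proof}

The following example shows that the usual route to genericity, by means of shifts or linear terms, is not available.

\begin{example} \label{ExAffine}
Let $X = \ell_2$ with the standard basis $\{ e_j \}$, let $m = 1$ and $K = \{ 0 \}$. Let $\{ c_j \}$ enumerate the
rational numbers in $[-1, 1]$. Define $g \in \mathcal{G}_b$ by
$$
  g(x) = 1 + \sum_{j = 1}^{\infty} \chi\big( 4 \| x - e_j \| - 1 \big) \big( c_j - 1 + \| x - e_j \|^2 \big).
$$
Consider $\tilde{g} = g + \langle w, \cdot \rangle + p$, where $\| w \| \le 1/4$ and $|p| \le 1/2$. Put
$x_j = e_j - w / 2$. On $B(x_j, 1/8)$ one has
$$
  \tilde{g}(x) = v_j + \| x - x_j \|^2, \qquad v_j = c_j + p + \langle w, e_j \rangle - \| w \|^2 / 4.
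$$
The limit points of $\{ v_j \}$ fill a neighbourhood of zero. Hence $\tilde{\Omega} = \tilde{g}^{-1}(0)$ is nonempty,
and there are arbitrarily small $v_j > 0$. The corresponding points $x_j$ are infeasible local minimizers of
$|\tilde{g}|$ with $d(x_j, \tilde{\Omega}) \ge 1/8$. So for every such $w$ and $p$ both inequalities \eqref{Descent}
fail, and the penalty function for $f = - \min\{ 1, d(\cdot, \tilde{\Omega}) \}$ is not exact.
\end{example}

\section{Generic Exactness of Penalty Functions}
\label{SectGeneric}

In this section we state the main theorem and reduce it to the case of a single constraint on a submanifold.

\subsection{The Main Theorem}

\begin{theorem} \label{ThMain}
Let $X$ be an infinite dimensional real Hilbert space, and let $K \subset \mathbb{R}^m$ be nonempty and closed. Denote
by $\mathcal{R}(K)$ the set of all $g \in \mathcal{G}$ that are uniformly regular with respect to $K$.
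\begin{enumerate}
\item If $K$ is a finite union of convex polyhedra, then $\mathcal{R}(K)$ is open and dense in $\mathcal{G}$.

\item If $K$ is semialgebraic, then $\mathcal{R}(K) \cap \mathcal{G}_b$ is open and dense in $\mathcal{G}_b$.
\end{enumerate}
\end{theorem}

The first case covers equality, inequality and complementarity constraints. The second one covers second order cone,
semidefinite and rank constraints. Together with Theorem~\ref{ThExact} this yields the following result.

\begin{corollary}
In either case of Theorem~\ref{ThMain} there is an open and dense set of mappings $g$ (in $\mathcal{G}$ or in
$\mathcal{G}_b$, respectively) with the following property. If $\Omega \ne \emptyset$, then \eqref{Descent} holds for
some $a, \delta > 0$, and $F_{\lambda}$ is exact for every Lipschitz continuous function $f$ that is bounded below.
\end{corollary}

\begin{remark}
(i) Suppose that $Dg$ is uniformly continuous only on bounded sets, as is the case for continuous polynomials. Then
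the theorem applies to $\chi(\| \cdot \| - R) g$ for any $R > 0$. Thus a $C^1$-small perturbation of $g$ satisfies the
inequality of Definition~\ref{DefRegular} on any prescribed ball.

\noindent(ii) The perturbation that we construct is nonlinear, as Example~\ref{ExAffine} requires. It is small in the
$C^1$ norm only, and we make no claim about stronger topologies.
\end{remark}

\subsection{Reduction to a Single Constraint}

We say that a mapping between Hilbert spaces belongs to $C^{1,1}$ if its derivative is bounded and Lipschitz
continuous. Two known facts about such mappings will be used (see \cite{AttouchAze, LasryLions}).

First, if a continuous function $G$ on an open ball is such that $C \| \cdot \|^2 \pm G$ are both convex, then
$\nabla G$ exists and is locally Lipschitz continuous with a constant depending only on $C$.

Second, let $G \colon X \to \mathbb{R}$ be Lipschitz continuous with constant $\Lambda > 0$, and let $\tau > 0$. Then
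the Lasry--Lions regularization
$$
  G_{\tau}(x) = \sup_{u \in X} \inf_{w \in X}
  \Big( G(x + u + w) + \frac{\| w \|^2}{2 \tau} - \frac{\| u \|^2}{\tau} \Big)
$$
belongs to $C^{1,1}$, is $\Lambda$-Lipschitz, and satisfies $|G_{\tau} - G| \le \Lambda^2 \tau$.

\begin{lemma} \label{LemmaLL}
If $G - \langle p, \cdot \rangle$ is $\alpha$-Lipschitz on $B(x, 4 \Lambda \tau)$, then
$\| \nabla G_{\tau}(x) - p \| \le \alpha$. In particular, if $\nabla G$ exists and is uniformly continuous, then
$\| G_{\tau} - G \|_1 \to 0$ as $\tau \to 0$.
\end{lemma}

\begin{proof}
In the definition of $G_{\tau}$ it suffices to take $\| w \| \le 2 \Lambda \tau$ and $\| u \| \le \Lambda \tau$. For
such $u$ and $w$ the function $G(\cdot + u + w) - \langle p, \cdot \rangle$ is $\alpha$-Lipschitz on
$B(x, \Lambda \tau)$. Infima and suprema preserve this property.
\end{proof}

The core of the proof is the following proposition. We allow $k = 0$ in it, in which case $\Sigma = X$ and
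$N_x = \{ 0 \}$.

\begin{proposition} \label{PrpStep}
Let $(g_1, \ldots, g_k) \in C^{1,1}$ be uniformly regular, and put
$$
  \Sigma = \{ x \mid g_1(x) = \ldots = g_k(x) = 0 \}, \qquad
  N_x = \operatorname{span}\{ \nabla g_1(x), \ldots, \nabla g_k(x) \}.
$$
Then for any real-valued $g \in C^{1,1}$ there exists $\tilde{g} \in C^{1,1}$, with $\| \tilde{g} - g \|_1$
arbitrarily small, such that for some $\eta > 0$
\begin{equation} \label{RegOnSigma}
  x \in \Sigma, \quad |\tilde{g}(x)| \le \eta \quad \Longrightarrow \quad d(\nabla \tilde{g}(x), N_x) \ge \eta.
\end{equation}
\end{proposition}

It is proved in Section~\ref{SectConstruction}. Let us deduce the main theorem from it.

\begin{proof}[Proof of Theorem~\ref{ThMain}]
Openness was shown in Proposition~\ref{PrpBasic}, so we prove density.

\textit{The case $K = \{ 0 \}$.} We claim that \eqref{RegOnSigma} implies the uniform regularity of
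$(g_1, \ldots, g_k, \tilde{g})$. Let $\eta_0$ be the constant of $(g_1, \ldots, g_k)$. Suppose that all $k + 1$
functions are at most $\eta'$ in absolute value at $x$, where $\eta'$ is small. By Proposition~\ref{PrpBasic} there is
$y \in \Sigma$ with $\| y - x \| = O(\eta')$, and then $|\tilde{g}(y)| \le \eta$. For $v \in \mathbb{R}^k$ and
$t \in \mathbb{R}$ one has
$$
  \Big\| \sum_{i = 1}^k v_i \nabla g_i(y) + t \nabla \tilde{g}(y) \Big\| \ge
  \max\big\{ \eta |t|, \ \eta_0 |v| - |t| \sup_X \| \nabla \tilde{g} \| \big\}.
$$
The right-hand side is at least a fixed positive multiple of $|(v, t)|$. Since the gradients are Lipschitz continuous,
a similar bound holds at $x$ when $\eta'$ is small enough. This proves the claim.

By Lemma~\ref{LemmaLL} the class $C^{1,1}$ is dense in $\mathcal{G}$. Density now follows by applying
Proposition~\ref{PrpStep} for $k = 0, \ldots, m - 1$.

\textit{Unions of polyhedra.} Let $S \ne \mathbb{R}^m$ be the affine hull of a face of one of the polyhedra. Choose
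orthonormal affine coordinates $(p', p'')$ in which $S = \{ p'' = 0 \}$, and write $g = (g', g'')$. By the previous
case, the mappings $g$ for which $g''$ is uniformly regular form an open dense set.

There are finitely many such $S$. Each $p \in K$ lies in the relative interior of a face, and every proximal normal at
$p$ is orthogonal to this face. Hence the intersection of these open dense sets is contained in $\mathcal{R}(K)$.

\textit{Semialgebraic sets.} The set $K$ has a finite partition into smooth manifolds (strata) satisfying Whitney's
condition (a); see \cite[Section 9.7]{BCR}. This means that if points $p_j$ of one stratum converge to a point $p$ of
a stratum $S$, then every limit of normal vectors at $p_j$ is normal to $S$ at $p$.

Cover each stratum of dimension less than $m$ by countably many relatively open pieces. We choose them so that, in
suitable orthonormal coordinates, each piece lies in the graph $p'' = \psi(p')$ of a smooth compactly supported
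mapping, the graph having the same dimension as the piece. For each piece, the mappings $g \in \mathcal{G}_b$ such that
$g'' - \psi \circ g'$ is uniformly regular form an open set. This set is dense by the case $K = \{ 0 \}$, since one
can perturb $g''$ alone. By Baire's theorem the intersection of all these sets is dense.

Let $g$ belong to this intersection, and suppose that $g \notin \mathcal{R}(K)$. Then there exist $x_j \in X$,
$p_j \in K$ and unit proximal normals $v_j$ at $p_j$ with $g(x_j) - p_j \to 0$ and $Dg(x_j)^* v_j \to 0$. Since $g$ is
bounded, we may assume that $p_j \to p$, that $v_j \to v$, and that all $p_j$ lie in one stratum. Each $v_j$ is normal
to this stratum, so the unit vector $v$ is normal to the stratum containing $p$.

For a piece containing $p$ this means that $v = (- D\psi(p')^* w, w)$ with $w \ne 0$. Consequently,
$(g'' - \psi \circ g')(x_j) \to 0$ and $D(g'' - \psi \circ g')(x_j)^* w \to 0$. This contradicts the uniform
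regularity of $g'' - \psi \circ g'$.
\end{proof}

\section{Regularization of a Single Constraint}
\label{SectConstruction}

In this section we prove Proposition~\ref{PrpStep}. Let $Z$ be a Hilbert space of the same Hilbert dimension as $X$,
with norm $|\cdot|$, and fix a unit vector $\zeta_0 \in Z$. We identify $X$ with $L^2([0, 1]; Z)$ and put
$Y = L^2[0, 1]$. For $x \in X$ we write $|x|$ for the function $s \mapsto |x(s)|$, and $\| x \|_I$ for the $L^2$ norm
over a measurable set $I \subset [0, 1]$. Pointwise relations are understood almost everywhere.

Let us outline the construction. We define a mapping $M$ into the unit ball of $Z$ that depends only on a very small
tail of the function $x$. Subtracting a small multiple of $\langle M, \zeta_0 \rangle$ from $g$ removes all degenerate
zeros except those at which $M$ is close to $\pm \zeta_0$. Near the remaining ones we let $M$ encode a point $y$ close
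to $x$, and evaluate $g$ at $y$ instead of $x$. The encoding uses a hyperbolic scale, in which the degenerate points
$y$ are infinitely far away. A modified squared distance keeps $x$ close to $y$ without creating new degenerate zeros.
At the end, a rescaling makes the whole perturbation small in the $C^1$ norm.

\subsection{Three Auxiliary Mappings}

Let $\varepsilon, \delta \in (0, 1)$ and $w(t) = 3 \max\{ 1 - t, 0 \}^2$. For $(x, \nu) \in X \times Y$ put
$$
  u(s) = \Big( \frac{x(s)}{\varepsilon}, \frac{\nu(s)}{\delta} \Big) \in Z \times \mathbb{R}, \qquad
  t(s) = \int_s^1 |u|^2, \qquad J = \{ s \mid t(s) < 1 \},
$$
and define
$$
  M(x, \nu) = \frac{1}{\varepsilon} \int_0^1 w(t(s)) \, |u(s)| \, x(s) \, ds \in Z.
$$
Since $\int_J |u|^2 \le 1$ and $\int_0^1 w = 1$, one has
\begin{equation} \label{Tail}
  |M(x, \nu)| \le 1, \qquad \| x \|_J \le \varepsilon, \qquad \| \nu \|_J \le \delta.
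\end{equation}

\begin{lemma} \label{LemmaM}
The mapping $M$ belongs to $C^{1,1}$, and $\| D_{\nu} M \| \le C_0 / \delta$ with an absolute constant $C_0$. For a
unit vector $\zeta \in Z$ the gradient $V_{\zeta} = \nabla_x \langle M(x, \nu), \zeta \rangle$ vanishes outside $J$
and satisfies $\langle V_{\zeta}(s), \zeta \rangle \ge 0$. If $\| \nu \| \ge 1$, then
\begin{equation} \label{Vertical}
  \| V_{\zeta} \| \ge \frac{1}{4 \varepsilon} \big( 1 - |\langle M(x, \nu), \zeta \rangle| \big)^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
After rescaling we may assume that $\varepsilon = \delta = 1$. The mapping $u = (x, \nu) \mapsto |u| x$ on
$Z \times \mathbb{R}$ has a Lipschitz continuous derivative that vanishes at the origin.

Let $u$ move along a line with direction $z \in X \times Y$. For $s \in J$ the first two derivatives of $t(s)$ along
this line are bounded by $2 \| z \|$ and $2 \| z \|^2$. Hence the first two derivatives of the integrand vanish
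outside $J$, and on $J$ they are bounded by absolute multiples of
$$
  |u|^2 \| z \| + |u| |z| \qquad \text{and} \qquad |u|^2 \| z \|^2 + |u| |z| \| z \| + |z|^2.
$$
Integrating, one finds that the first and second differences of $M$ are bounded by $C_0 \| z \|$ and
$C_0 \| z \|^2$. This proves the first statement.

Put $c = \langle x, \zeta \rangle / |u| \in [-1, 1]$, with $c = 0$ where $u = 0$. Differentiation and Fubini's theorem
give
$$
  V_{\zeta}(s) = w(t(s)) \big( |u(s)| \zeta + c(s) x(s) \big) + 2 x(s) \int_0^s w'(t) |u|^2 c.
$$
Note that $w' \le 0$ and $- \int_0^s w'(t) |u|^2 = w(t(s)) - w(t(0))$. So the last integral equals
$- w(t(s)) \bar{c}(s)$ for some $\bar{c}(s) \in [-1, 1]$. Thus $V_{\zeta} = 0$ outside $J$, and
$$
  \langle V_{\zeta}, \zeta \rangle = w(t) |u| \big( 1 + c^2 - 2 c \bar{c} \big) \ge
  w(t) |u| \big( 1 - |\bar{c}| \big) \ge 0.
$$

If $\| \nu \| \ge 1$, then $t(0) \ge 1$, so that $w(t(0)) = 0$ and $\int_0^1 w(t) |u|^2 = 1$. Using $- w' \ge 2 w$
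and $w \le 3$, one gets
$$
  w(t(s)) \big( 1 \pm \bar{c}(s) \big) \ge 2 \int_0^s w(t) |u|^2 (1 \pm c) \ge
  2 \big( 1 \pm \langle M, \zeta \rangle - 6 t(s) \big).
$$
Let $q = 1 - |\langle M, \zeta \rangle|$. Then $\langle V_{\zeta}, \zeta \rangle \ge q |u|$ on the set
$\{ t \le q / 12 \}$. The integral of $|u|^2$ over this set equals $q / 12$, and \eqref{Vertical} follows.
\end{proof}

Next we modify the squared distance $|x - y|^2$ on $Z$ near $x = 0$. The aim is to give its gradient there a fixed
direction, which $V_{\zeta}$ cannot cancel.

\begin{lemma} \label{LemmaP}
For every sufficiently small $\theta > 0$ there exists a function $P(x, v, y)$ on $Z \times \mathbb{R} \times Z$ with
a Lipschitz continuous derivative and the following properties.
\begin{enumerate}
\item If $|x|^2 + v^2 \ge \theta^2 |y|^2$, then $P = |x - y|^2$ and $\nabla_x P = - \nabla_y P = 2 (x - y)$.

\item One has $|x - y|^2 / 2 \le P \le 2 |x - y|^2$ and $|\partial_v P| \le |x - y|$. Both $|\nabla_x P|$ and
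$|\nabla_y P|$ lie between $|x - y| / 3$ and $3 |x - y|$.

\item The function $y \mapsto P(x, v, y) - |y|^2 / 2$ is convex.

\item One has $\nabla_x P(0, 0, y) = - 2 |y| \zeta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first contract the unit sphere of $Z$ in $Z \setminus \{ 0 \}$. Identify $Z$ with $L^2([0, 1]; Z')$, where $Z'$ is
infinite dimensional, in such a way that $\zeta_0$ is a constant function. Let $I \colon Z' \to Z'$ be a linear
isometry whose range is orthogonal to the value of $\zeta_0$, and put
$$
  Q(y)(s) = 4 \exp\Big( - 8 \int_s^1 |y(s')|_{Z'}^2 \, ds' \Big) I y(s).
$$
The exponent is a continuous quadratic mapping from $Z$ to $C[0, 1]$. Hence $Q$ is smooth, and its derivatives are
bounded on bounded sets. For $|y| = 1$ a change of variables gives
$$
  |Q(y)|^2 = 1 - e^{-16}, \qquad |\langle Q(y), y \rangle| \le 1/2, \qquad \langle Q(y), \zeta_0 \rangle = 0.
$$
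Therefore all points of the broken line with vertices $\zeta_0$, $Q(y)$, $y$ have norms in $[1/3, 1]$.

Parametrize this line smoothly by $\tau \in [0, 1]$, and extend by positive homogeneity in $y$. We obtain a mapping
$\Theta(\tau, y)$ that is smooth for $y \ne 0$, has bounded derivatives on $\{ |y| = 1 \}$, and satisfies
$$
  \Theta(0, y) = |y| \zeta_0, \qquad \Theta(1, y) = y, \qquad |y| / 3 \le |\Theta(\tau, y)| \le |y|.
$$

Choose a smooth function $\beta \colon [0, \infty) \to [0, 1]$ that vanishes near $0$, equals $1$ on $[1, \infty)$,
and satisfies $a |\beta'(a)| \, |\partial_{\tau} \Theta(\tau, y)| \le |y| / 12$ for all $a$, $\tau$, $y$. This is
possible because $\int_0^1 da / a = \infty$. Put $P(x, v, 0) = |x|^2$, and for $y \ne 0$ put
$$
  P(x, v, y) = |x|^2 + |y|^2 - 2 \langle x, \Theta(\beta(a), y) \rangle, \qquad
  a = \frac{\sqrt{|x|^2 + v^2}}{\theta |y|}.
$$
This function is positively homogeneous of degree two. Outside the origin it is smooth and has bounded second
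derivatives. Thus its derivative is Lipschitz continuous. Statements 1 and 4 are clear.

It remains to consider the region $a < 1$, where $|x| \le \theta |y|$. Since $|x| \, |\nabla_{(x, v)} a| \le a$, one
has
$$
  |\nabla_x P - 2x + 2 \Theta| \le |y| / 6, \qquad |\partial_v P| \le |y| / 6.
$$
The first two derivatives of $y \mapsto \Theta(\beta(a), y)$ are bounded by $C_0$ and $C_0 / |y|$, where $C_0$ does
not depend on $\theta$. Consequently,
$$
  P = (1 + O(\theta)) |y|^2, \qquad \nabla_y P = 2y + O(\theta |y|), \qquad
  \nabla_y^2 P = 2 \operatorname{Id} + O(\theta).
$$
For small $\theta$ these estimates give statements 2 and 3.
\end{proof}

The last mapping is the embedding of the hyperbolic half-space mentioned in the introduction.

\begin{lemma} \label{LemmaE}
There exists a smooth mapping $E$ from $X \times (0, \infty)$ to the unit sphere of $\zeta_0^{\perp} \subset Z$ with
the following properties.
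\begin{enumerate}
\item The operator $\rho \, DE(y, \rho)$ is an isometric embedding, and $\| D^2 E(y, \rho) \| \le C_0 / \rho^2$ with
an absolute constant $C_0$.

\item If $e = |E(y, \rho) - E(y', \rho')| \le 1/2$, then $\| y - y' \| \le 2 \rho e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $z = (2y, 1 - \| y \|^2 - \rho^2) / (1 + \| y \|^2 + \rho^2)$ lies in the open unit ball of
$X \times \mathbb{R}$. Put
$$
  E(y, \rho) = \sqrt{1 - \| z \|^2} \, \bigoplus_{j \ge 0} z^{\otimes j}.
$$
This is an analytic mapping into a Hilbert space of the same dimension as $X$, which we identify with
$\zeta_0^{\perp}$. Summing the geometric series, one gets
$$
  \langle E(y, \rho), E(y', \rho') \rangle = \frac{2 \rho \rho'}{\Delta^2 + 2 \rho \rho'}, \qquad
  \Delta^2 = \| y - y' \|^2 + (\rho - \rho')^2.
$$
Thus $e^2 = 2 \Delta^2 / (\Delta^2 + 2 \rho \rho')$. This gives the statement about $DE$. It also gives
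$e \ge \Delta / (\rho + \Delta)$, which implies statement 2.

The inner products above are invariant under the mappings $(y, \rho) \mapsto (y_0 + ty, t \rho)$, $t > 0$. These
mappings are therefore induced by linear isometries of the closed span of the range of $E$. Hence
$\| D^2 E(y, \rho) \| = \rho^{-2} \| D^2 E(0, 1) \|$.
\end{proof}

\subsection{Construction of the Perturbation}

We may assume that $\Sigma \ne \emptyset$. Fix $\kappa \in (0, 1)$. We shall find $\tilde{g}$ satisfying
\eqref{RegOnSigma} such that $\| \tilde{g} - g \|_1$ is at most an absolute multiple of $\kappa$.

\textit{Normalization.} For $x \in \Sigma$ write the projection of $\nabla g(x)$ onto $N_x$ as
$\sum a_i(x) \nabla g_i(x)$. By uniform regularity the functions $a_i$ are bounded and Lipschitz continuous on
$\Sigma$. Extend them to $X$ with these properties, and approximate the extensions uniformly by bounded functions
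$\tilde{a}_i \in C^{1,1}$.

The function $\sum \tilde{a}_i \arctan g_i \in C^{1,1}$ vanishes on $\Sigma$, and its gradient there is
$\sum \tilde{a}_i \nabla g_i \in N_x$. We may subtract it from $g$ now and add it back to $\tilde{g}$ at the end,
since this does not affect \eqref{RegOnSigma}. Thus we may assume that
\begin{equation} \label{Normalization}
  d(\nabla g(x), N_x) \ge \| \nabla g(x) \| - \kappa \qquad \forall x \in \Sigma.
\end{equation}

By regularization we choose $\sigma \in C^{1,1}$ with $\big| \sigma - \| \nabla g \| / \kappa \big| \le 1$. In
particular, $\| \nabla g \| \ge 2 \kappa$ wherever $\sigma \ge 3$. Define a Lipschitz continuous mapping
$n \colon X \to Y$ by
$$
  n(x) = 1 + |\nabla g(x)| + |\nabla g_1(x)| + \ldots + |\nabla g_k(x)|.
$$

\textit{Constants and parameters.} The construction depends on the parameters
$$
  \ell, \quad \theta, \quad b_0, \quad \delta, \quad h, \quad r
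$$
from $(0, 1)$. They are chosen in this order, each sufficiently small in terms of the data and of the preceding ones.
The number $\ell$ is an absolute constant, and $b_0 \le \ell / 20$. In the definition of $M$ we use this $\delta$ and
$\varepsilon = r^8$.

We denote by $C_0$ absolute constants that do not depend on $\ell$. Constants denoted by $C$ depend only on
$g_1, \ldots, g_k$, $g$, $\sigma$, $\kappa$ and $\ell$. Constants $C_{\theta}$ and $C_h$ may also depend on $\theta$
and $h$, respectively, and $C_*$ may depend on all the parameters. None of them depends on the points under
consideration.

For $x, y \in \Sigma$ and $v \in N_x$ one has
\begin{gather}
  |v| \le C \| v \| \, n(x), \qquad d(v, N_y) \le C \| v \| \| x - y \|, \label{Sigma1} \\
  |\langle v, x - y \rangle| \le C \| v \| \| x - y \|^2, \qquad
  d\Big( \frac{x + y}{2}, \Sigma \Big) \le C \| x - y \|^2. \label{Sigma2}
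\end{gather}
Indeed, $v = \sum v_i \nabla g_i(x)$ with $|v_i| \le C \| v \|$, which gives \eqref{Sigma1}. By Taylor's formula both
$\langle \nabla g_i(x), x - y \rangle$ and $g_i((x + y) / 2)$ are $O(\| x - y \|^2)$. Together with
Proposition~\ref{PrpBasic} this gives \eqref{Sigma2} for small $\| x - y \|$. For other $x$ and $y$ it is trivial.

\textit{Cut-off functions.} Let $\sat \colon \mathbb{R} \to [-\ell, \ell]$ be a smooth, odd, nondecreasing function
such that $\sat t = t$ for $|t| \le \ell / 2$, and $\sat$ is constant on $[\ell, +\infty)$. We put
$\sat(+\infty) = \sat \ell$. Let $\gamma = g / h - 1$, and for $j = 1, \ldots, 7$ define
$$
  A_j = \Big\{ \sigma \le j + 2, \ |\gamma| \le \frac{j \ell}{20} \Big\}, \qquad
  \chi_j = \chi(\sigma - j - 2) \, \chi\Big( \frac{20 |\gamma|}{\ell} - j \Big).
$$
Then $\chi_j \in C^{1,1}$, $\| \nabla \chi_j \| \le C / h$, and $\chi_j = 1$ exactly on $A_j$. For $j \le 6$ the
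function $\chi_j$ vanishes outside $A_{j + 1}$, and the distance between $A_j$ and $X \setminus A_{j + 1}$ is at
least $h / C > 3r$.

\textit{The encoding.} Put $\mu = 1 - \chi_1$, $\rho = r \mu$ and $\alpha = \pi \chi_3 / 3$. On the open set
$U = X \setminus A_1 = \{ \mu > 0 \}$ define
$$
  b(y) = \sat \frac{\gamma(y)}{\mu(y)}, \qquad
  \xi(y) = \cos \alpha(y) \, \zeta_0 + \sin \alpha(y) \, E(y, \rho(y)).
$$
Thus $|\xi| = 1$ and $\langle \xi, \zeta_0 \rangle \ge 1/2$.

Let primes denote derivatives along an arbitrary line with unit speed; the second derivatives exist almost everywhere
on this line. One has $|b'| \le C_h / \mu$ and $|b''| \le C_h / \mu^2$, since $\sat$ is locally constant outside
$[-\ell, \ell]$. For small $r$ one also has $|\rho'|, |\rho''| \le 1$, $|\alpha'| \le 1 / r$ and
$|\alpha''| \le 1 / r^2$. Hence, by Lemma~\ref{LemmaE}, for small $r$
\begin{equation} \label{Scale}
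  |b'| \le \frac{1}{\rho}, \qquad |b''| \le \frac{\ell}{\rho^2}, \qquad
  |\xi'| \le \frac{C_0}{\rho}, \qquad |\xi''| \le \frac{C_0}{\rho^2}.
\end{equation}

For $z = (x, \nu) \in X \times Y$ define
\begin{gather*}
  W(z, y) = \int_0^1 P\big( x(s), r \nu(s), y(s) \big) \, ds, \\
  \Phi(z, y) = b(y) + 1 - \langle M(z), \xi(y) \rangle + \frac{W(z, y)}{r^2}, \qquad
  \Psi(z) = \inf_{y \in \Sigma \cap U} \Phi(z, y),
\end{gather*}
where $\inf \emptyset = +\infty$. The derivative of $W$ is Lipschitz continuous, and is computed pointwise from that
of $P$.

\begin{lemma} \label{LemmaPsi}
The function $\sat \Psi$ belongs to $C^{1,1}$, and $\| \nabla_{\nu} \sat \Psi \| \le C / \delta$. If
$\Psi(z) < 2 \ell$, then the infimum is attained at a point $y$ with $\| x - y \| \le r$, and
$\nabla \Psi(z) = \nabla_z \Phi(z, y)$.
\end{lemma}

\begin{proof}
One has $b \ge - \ell$ and $|M - \xi|^2 \le 2 (1 - \langle M, \xi \rangle)$. Therefore
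\begin{equation} \label{LowLevel}
  \Phi(z, y) \le 3 \ell \quad \Longrightarrow \quad
  |M(z) - \xi(y)| \le 3 \sqrt{\ell}, \quad \| x - y \| \le 3 \sqrt{\ell} \, r \le r.
\end{equation}
At such points $\| \nabla_z \Phi \| \le C_*$ and $\| \nabla_{\nu} \Phi \| \le C_0 / \delta + 1$. In particular,
$\min\{ \Psi, 3 \ell \}$ is Lipschitz continuous. Moreover, $\nabla_z \Phi(\cdot, y)$ is Lipschitz continuous
uniformly in $y$. Hence $C_* \| \cdot \|^2 - \Psi$ is convex, provided $\Sigma \cap U \ne \emptyset$.

Let $\Phi(z_0, y_0) < 2 \ell$ with $y_0 \in \Sigma \cap U$, and put $\rho_0 = \rho(y_0)$. Choose an open ball $O$
around $z_0$ on which $\Phi(\cdot, y_0) < 2 \ell$. We claim that for $y \in U$
\begin{equation} \label{Localization}
  z \in O, \quad \Phi(z, y) \le 2 \ell \quad \Longrightarrow \quad \| y - y_0 \| \le 14 \sqrt{\ell} \rho_0.
\end{equation}
By \eqref{LowLevel} one has $\| y - y_0 \| \le 6 \sqrt{\ell} \, r$ and $|\xi(y) - \xi(y_0)| \le 6 \sqrt{\ell}$. If
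$y_0 \notin A_2$, then $\rho_0 = r$, and the claim follows. If $y_0 \in A_2$, then $\alpha = \pi / 3$ on $B(y_0, 3r)$.
In this case the values of $E$ at $y$ and $y_0$ differ by at most $7 \sqrt{\ell}$, and Lemma~\ref{LemmaE} gives the
claim.

Let $B = B(y_0, 15 \sqrt{\ell} \rho_0)$. On $B$ one has $\rho_0 / 2 \le \rho \le 2 \rho_0$, so $B \subset U$. On
$O \times B$ one has $|M - \xi| \le C_0 \sqrt{\ell}$ and $\| \nabla_y \Phi \| \le C_0 / \rho_0$. Since
$\langle \xi, \xi'' \rangle = - |\xi'|^2$, the second derivative of $\Phi(z, \cdot)$ along a line satisfies
$$
  \Phi'' = b'' + |\xi'|^2 - \langle M - \xi, \xi'' \rangle + \frac{W''}{r^2} \ge
  |\xi'|^2 + \frac{1}{r^2} - \frac{C_0 \sqrt{\ell}}{\rho_0^2}.
$$
If $y_0 \in A_2$, then $|\xi'|^2 \ge 3 / (16 \rho_0^2)$ by Lemma~\ref{LemmaE}. Otherwise $r = \rho_0$. So for a small
absolute $\ell$ one has $\Phi'' \ge 1 / (8 \rho_0^2)$ in both cases.

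On $O \times B$ the mapping $\nabla_y \Phi$ is $(C_* / \rho_0)$-Lipschitz in $z$, and $\nabla_z \Phi$ is
$(C_* / \rho_0)$-Lipschitz in $y$. By Young's inequality the function
$$
  \Phi(z, y) + C_* \| z \|^2 - \frac{\| y \|^2}{32 \rho_0^2}
$$
has a monotone gradient, and is therefore convex on $O \times B$. Here $C_*$ does not depend on $\rho_0$.

Let $z_1, z_2 \in O$ and $y_1, y_2 \in \Sigma \cap U$ satisfy $\Phi(z_i, y_i) \le 2 \ell$. By \eqref{Sigma2} some
point of $\Sigma$ lies within $C \| y_1 - y_2 \|^2$ of $(y_1 + y_2) / 2$. By \eqref{Localization} this point belongs
to $B$ when $r$ is small. Consequently,
\begin{multline*}
  \Psi\Big( \frac{z_1 + z_2}{2} \Big) \le \frac{\Phi(z_1, y_1) + \Phi(z_2, y_2)}{2} + C_* \| z_1 - z_2 \|^2 \\
  - \Big( \frac{1}{128 \rho_0^2} - \frac{C}{\rho_0} \Big) \| y_1 - y_2 \|^2.
\end{multline*}
The last bracket is positive, because $\rho_0 \le r$ is small.

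Taking $z_1 = z_2$ shows that minimizing sequences are Cauchy sequences in the closed set $\Sigma \cap B$. So the
infimum is attained. Taking minimizers for $y_1$ and $y_2$ shows that $\Psi + C_* \| \cdot \|^2$ is convex on $O$.
Thus $\nabla \Psi$ is locally Lipschitz continuous on $\{ \Psi < 2 \ell \}$ with a uniform constant.

If $y$ is a minimizer for $z$, then $\Phi(\cdot, y) - \Psi$ has a minimum at $z$. This gives the formula for
$\nabla \Psi$, and with it the bound on $\nabla_{\nu} \sat \Psi$. Finally, $\sat \Psi$ is constant on the open set
$\{ \Psi > \ell \}$.
\end{proof}

Put $\omega = \chi(\sigma - 9)$ and
$$
  \Gamma_0(z) = \frac{g(x)}{h} - \omega(x) \langle M(z), \zeta_0 \rangle.
$$
Repeat the construction with $(-g, -\zeta_0)$ in place of $(g, \zeta_0)$, keeping $\sigma$, $n$, $M$ and all the
parameters. This turns $\Gamma_0$ into $- \Gamma_0$. Denote the resulting objects by $A_j^-$, $\chi_j^-$ and $\Psi^-$.
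The sets $A_7$ and $A_7^-$ are disjoint. Define
$$
  \Gamma = \sat \Gamma_0 + \chi_5(x) \big( \sat \Psi - \sat \Gamma_0 \big)
  + \chi_5^-(x) \big( - \sat \Psi^- - \sat \Gamma_0 \big).
$$
By Lemmas~\ref{LemmaM} and \ref{LemmaPsi}, $\Gamma$ is a bounded function from $C^{1,1}$. It satisfies
\begin{equation} \label{GammaProp}
  \| \nabla_{\nu} \Gamma \| \le \frac{C}{\delta}, \qquad
  \Gamma(x, \nu) = \sat \frac{g(x)}{h} \quad \text{if } \sigma(x) > 10 \text{ or } |g(x)| > 2h.
\end{equation}

\subsection{Estimates of the Gradient}

Throughout this subsection $x \in \Sigma$, $\nu = n(x)$ and $z = (x, \nu)$. The set $J$ is the one associated with $z$
in the definition of $M$. Note that $\| \nu \| \ge 1$, so that \eqref{Vertical} applies.

\begin{lemma} \label{LemmaWindow}
If $V \in X$ vanishes outside $J$, then
$$
  d(V, N_x) \ge \| V \| / 2, \qquad d(\nabla g(x) - V, N_x) \ge d(\nabla g(x), N_x) - C \delta.
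$$
\end{lemma}

\begin{proof}
By \eqref{Tail} and \eqref{Sigma1},
\begin{equation} \label{SmallOnJ}
  \| \nabla g(x) \|_J \le \delta, \qquad \| v \|_J \le C \delta \| v \| \le \| v \| / 2 \quad \forall v \in N_x.
\end{equation}
Hence the projection of $V$ onto $N_x$ has norm at most $\| V \| / 2$. This proves the first inequality.

Restricting to the complement of $J$, for $v \in N_x$ one gets
$$
  \| \nabla g(x) - V - v \| \ge \| \nabla g(x) - v \| - \delta - C \delta \| v \|.
$$
Since $\| v \| \le \| \nabla g(x) - v \| + C$, the second inequality follows.
\end{proof}

For $y \in X$ put $T = \{ s \mid |x|^2 + r^2 \nu^2 < \theta^2 |y|^2 \}$. By this definition and Lemma~\ref{LemmaP},
\begin{equation} \label{Twist}
  r \nu \le 2 \theta |x - y| \ \text{ on } T, \qquad
  \nabla_x W = - \nabla_y W = 2 (x - y) \ \text{ outside } T.
\end{equation}
The next two lemmas will be used when $\| x - y \|$ is, respectively, comparable with $r$ and much smaller than $r$.

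\begin{lemma} \label{LemmaFar}
Let $y \in \Sigma$ and $\sqrt{b_0} \, r / 2 \le \| x - y \| \le r$. Let $\zeta$ be a unit vector with
$\langle \zeta, \zeta_0 \rangle \ge 1/2$. Then
$$
  d\big( \nabla_x W(z, y) - r^2 V_{\zeta}, N_x \big) \ge b_0 r / C.
$$
\end{lemma}

\begin{proof}
Write $\nabla_x W = r^2 V_{\zeta} + v + e$, where $v \in N_x$ and $\| e \|$ is the distance in question. We may assume
that $\| e \| \le r$. Outside $J$ one has $v = \nabla_x W - e$, so \eqref{SmallOnJ} gives $\| v \| \le 8r$. Hence
$|v| \le C r \nu$ by \eqref{Sigma1}. We estimate $x - y$ on three sets.

By statement 4 of Lemma~\ref{LemmaP} and the Lipschitz continuity of $\nabla_x P$,
$$
  \big| \nabla_x W + 2 |y| \zeta_0 \big| \le C_{\theta} (|x| + r \nu).
$$
Take the pointwise inner product with $\zeta$ and use $\langle V_{\zeta}, \zeta \rangle \ge 0$. This gives
$|y| \le |e| + C_{\theta} (|x| + r \nu)$. Thus, by \eqref{Tail},
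$$
  \| x - y \|_J \le \| e \| + C_{\theta} (\varepsilon + r \delta).
$$

On $T \setminus J$, Lemma~\ref{LemmaP} and \eqref{Twist} give
$$
  |x - y| / 3 \le |\nabla_x W| \le |e| + |v| \le |e| + C \theta |x - y|.
$$
For small $\theta$ this yields $\| x - y \|_{T \setminus J} \le 6 \| e \|$.

On the remaining set $R$ one has $2 (x - y) = v + e$. Using \eqref{Sigma2}, one gets
\begin{align*}
  2 \| x - y \|_R^2 &\le |\langle v, x - y \rangle| + \| v \| \| x - y \|_{T \cup J} + r \| e \| \\
  &\le C r^3 + 8 r \| x - y \|_{T \cup J} + r \| e \|.
\end{align*}
Adding $\| x - y \|_{T \cup J}^2 \le r \| x - y \|_{T \cup J}$, we arrive at
$$
  b_0 r^2 / 4 \le \| x - y \|^2 \le C r \| e \| + C_{\theta} r^2 (r^7 + \delta) + C r^3.
$$
The claim follows, since $\delta$ and $r$ are small in terms of $\theta$ and $b_0$.
\end{proof}

\begin{lemma} \label{LemmaNear}
Let $y \in \Sigma$, $\| x - y \| \le r$ and $t > 0$. Suppose that
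$$
  e := d\big( t \nabla_y W(z, y) + \nabla g(y), N_y \big) \le 1.
$$
Then
$$
  d\big( t \nabla_x W(z, y) - \nabla g(x), N_x \big) \le C \big( e + \| x - y \| / r \big).
$$
\end{lemma}

\begin{proof}
Put $\Delta = \| x - y \|$. Write $t \nabla_y W = - \nabla g(y) + v_0 + e_0$ with $v_0 \in N_y$ and $\| e_0 \| = e$.
Then $\| v_0 \| \le 3 t \Delta + C$.

The function $W(z, \cdot)$ is strongly convex by Lemma~\ref{LemmaP}, and has its minimum at $x$. Therefore
$\langle \nabla_y W, y - x \rangle \ge \Delta^2$. Together with \eqref{Sigma2} this gives
$t \Delta \le C + C r \| v_0 \|$. For small $r$ it follows that $\| v_0 \| \le C$. Hence, by \eqref{Sigma1},
$$
  t \nabla_y W = - \nabla g(x) + v + e_1, \qquad v \in N_x, \quad \| v \| \le C, \quad \| e_1 \| \le e + C \Delta.
$$

On $T$ one has $|\nabla g(x) - v| \le C \nu \le C |x - y| / r$, by \eqref{Sigma1} and \eqref{Twist}. Thus
$\| t \nabla_y W \|_T \le e + C \Delta / r$. Finally, $\nabla_x W + \nabla_y W$ vanishes outside $T$, and on $T$ its
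pointwise norm is at most $10 |\nabla_y W|$. So $t \nabla_x W$ differs from $\nabla g(x) - v$ by at most
$C (e + \Delta / r)$.
\end{proof}

We can now show that $\Gamma$ has no degenerate zeros over $\Sigma$.

\begin{lemma} \label{LemmaKey}
If $|\Gamma(z)| \le b_0 / 4$, then $d(\nabla_x \Gamma(z), N_x) \ge \kappa / (2h)$.
\end{lemma}

\begin{proof}
\textit{Case 1: $x \in A_5 \cup A_5^-$.} By symmetry we may assume that $x \in A_5$. Then $\chi_5(x) = 1$ and
$\nabla \chi_5(x) = 0$. Hence $\Psi(z) = \Gamma(z)$. Let $y$ be the minimizer from Lemma~\ref{LemmaPsi}, and put
$\zeta = \xi(y)$. Then
$$
  \nabla_x \Gamma(z) = \frac{\nabla_x W(z, y)}{r^2} - V_{\zeta}, \qquad
  q := 1 - \langle M(z), \zeta \rangle \in [0, 2 \ell].
$$

If $q \ge r^4$, then $\| V_{\zeta} \| \ge 1 / (4 r^2)$ by \eqref{Vertical}. By Lemma~\ref{LemmaWindow} the distance in
question is then at least $1 / (8 r^2) - 3 / r$. If $\| x - y \| \ge \sqrt{b_0} \, r / 2$, it is at least
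$b_0 / (C r)$ by Lemma~\ref{LemmaFar}. Both bounds exceed $\kappa / h$ for small $r$.

Suppose now that $q < r^4$ and $\| x - y \| < \sqrt{b_0} \, r / 2$. Then $W / r^2 \le b_0 / 2$, and
$$
  |b(y)| = |\Psi(z) - q - W / r^2| \le b_0 \le \ell / 20.
$$
Thus $b = \gamma / \mu$ near $y$, and $|\gamma(y)| \le \ell / 20$. Since $y \notin A_1$, this forces $\sigma(y) > 3$.
Hence $\| \nabla g(y) \| \ge 2 \kappa$, and \eqref{Normalization} gives $d(\nabla g(x), N_x) \ge \kappa - Cr$.

By the Lagrange multiplier rule, $\nabla_y \Phi(z, y) \in N_y$. Multiply this inclusion by $h \mu(y)$ and use
$D\xi^* \xi = 0$. With $t = h \mu(y) / r^2$ one gets
$$
  \nabla g(y) + t \nabla_y W - h b(y) \nabla \mu(y) - h \mu(y) D\xi(y)^* \big( M(z) - \zeta \big) \in N_y.
$$
The third term has norm at most $C b_0$. By \eqref{Scale} the fourth one has norm at most
$C_0 \sqrt{2q} / r \le C r$. Since $h \mu(y) \nabla_x \Gamma(z) = t \nabla_x W - h \mu(y) V_{\zeta}$,
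Lemmas~\ref{LemmaNear} and \ref{LemmaWindow} give
$$
  h \mu(y) \, d(\nabla_x \Gamma(z), N_x) \ge \kappa - C \big( \sqrt{b_0} + \delta + r \big) \ge \kappa / 2.
$$
It remains to note that $0 < \mu(y) \le 1$.

\textit{Case 2: $x \notin A_5 \cup A_5^-$.} We first show that
\begin{equation} \label{Gluing}
  |\Gamma_0(z)| \le b_0, \qquad d\big( \nabla_x \Gamma(z) - \nabla_x \Gamma_0(z), N_x \big) \le 1.
\end{equation}
This is clear if $x \notin A_6 \cup A_6^-$. By symmetry it remains to consider $x \in A_6 \setminus A_5$.

Then $B(x, 3r) \subset A_7 \setminus A_4$, and on this ball $\xi = \zeta_0$, $b = \gamma$ and $\omega = 1$. In
particular, $\Phi(z, x) = \Gamma_0(z) \le 2 + \ell$. For $y \in U$ outside this ball one has
$\Phi(z, y) \ge 9/2 - \ell$. For $y$ inside it one has
$$
  \Phi(z, y) - \Phi(z, x) \ge \frac{\| x - y \|^2}{2 r^2} - \frac{C \| x - y \|}{h}.
$$
Consequently, $|\Psi(z) - \Gamma_0(z)| \le C_h r^2$. For small $r$ it follows that $|\Gamma_0(z)| \le b_0$ and
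$|\Psi(z)| \le b_0$. Hence $\Gamma = \Gamma_0 + \chi_5 (\Psi - \Gamma_0)$ near $z$.

The minimizer $y$ from Lemma~\ref{LemmaPsi} satisfies $\| x - y \| \le C_h r^2$ and
$\nabla g(y) + h r^{-2} \nabla_y W \in N_y$. By Lemma~\ref{LemmaNear} the vector
$$
  \nabla_x \Psi(z) - \nabla_x \Gamma_0(z) = \frac{\nabla_x W(z, y)}{r^2} - \frac{\nabla g(x)}{h}
$$
lies within $C_h r$ of $N_x$. This proves \eqref{Gluing}.

It remains to estimate the vector
$$
  \nabla_x \Gamma_0(z) = \frac{\nabla g(x)}{h} - \omega(x) V_{\zeta_0}
  - \langle M(z), \zeta_0 \rangle \nabla \omega(x).
$$
If $\sigma(x) \ge 3$, then by \eqref{Normalization} and Lemma~\ref{LemmaWindow} its distance to $N_x$ is at least
$(\kappa - C \delta) / h - C$.

If $\sigma(x) < 3$, then $\omega = 1$ near $x$. Since $x \notin A_5 \cup A_5^-$, one also has
$\big| |g(x)| / h - 1 \big| > \ell / 4$. As $|\Gamma_0(z)| \le \ell / 20$, this yields
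$1 - |\langle M(z), \zeta_0 \rangle| \ge \ell / 5$. By \eqref{Vertical} and Lemma~\ref{LemmaWindow} the distance is
then at least $(\ell / 5)^{3/2} / (8 \varepsilon) - C / h$.

In both cases the distance exceeds $\kappa / (2h) + 1$ by the choice of the parameters. Together with \eqref{Gluing}
this completes the proof.
\end{proof}

\subsection{Smoothing and Rescaling}

\begin{proof}[Proof of Proposition~\ref{PrpStep}]
The function $G(x) = \Gamma(x, n(x))$ is bounded and Lipschitz continuous. It need not be smooth, because $n$ is not.
Fix $x \in X$ and put $p = \nabla_x \Gamma(x, n(x))$. Since $\Gamma \in C^{1,1}$, estimate \eqref{GammaProp} shows
that $G - \langle p, \cdot \rangle$ is Lipschitz continuous on $B(x, R)$ with constant $C / \delta + C_* R$.

By Lemma~\ref{LemmaLL} and the choice of $h$, for all small $\tau$ one has
$$
  \| \nabla G_{\tau}(x) - \nabla_x \Gamma(x, n(x)) \| \le C / \delta + 1 \le \kappa / (4h) \qquad \forall x \in X.
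$$
Together with Lemma~\ref{LemmaKey} this gives, for all small $\tau$,
\begin{equation} \label{GtauRegular}
  x \in \Sigma, \quad |G_{\tau}(x)| \le b_0 / 8 \quad \Longrightarrow \quad
  d(\nabla G_{\tau}(x), N_x) \ge \kappa / (4h).
\end{equation}

Put $\omega_1 = \chi(\sigma - 11) \, \chi(|g| / h - 3)$, and for $c > 0$ define
$$
  \tilde{g} = (1 - \omega_1) g + c \, G_{\tau} \in C^{1,1}.
$$
On the support of $\omega_1$ one has $|g| \le 4h$ and $\| \nabla g \| \le 13 \kappa$. Hence
$\| \nabla \omega_1 \| \le C + C_0 \kappa / h$, and
$$
  \| \omega_1 g \|_1 \le C_0 \kappa + C h \le (C_0 + 1) \kappa.
$$
The norms $\| G_{\tau} \|_1$ are bounded for $\tau \le 1$. So we can fix $c$, independently of $\tau$, such that
$\| c \, G_{\tau} \|_1 \le \kappa$. Then $\| \tilde{g} - g \|_1 \le (C_0 + 2) \kappa$.

It remains to verify \eqref{RegOnSigma}. On the set $A = \{ \sigma \le 11, \ |g| \le 3h \}$ one has $\omega_1 = 1$ and
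$\nabla \omega_1 = 0$. There \eqref{RegOnSigma} follows from \eqref{GtauRegular}.

By \eqref{GammaProp}, $G = \sat(g / h)$ on balls of a fixed radius around all points of $X \setminus A$. Hence, by
Lemma~\ref{LemmaLL}, as $\tau \to 0$ the function $\tilde{g}$ and its gradient converge uniformly on $X \setminus A$
to
$$
  \hat{g} = (1 - \omega_1) g + c \sat(g / h)
$$
and its gradient. Let $x \in \Sigma \setminus A$ and $|\hat{g}(x)| \le \eta < c \ell / 2$. Both terms of $\hat{g}$
have the sign of $g$, so $|g(x)| / h \le \eta / c < \ell / 2$. Since $x \notin A$, it follows that $\sigma(x) > 11$.
Moreover,
$$
  \nabla \hat{g}(x) = \big( 1 - \omega_1(x) + c / h \big) \nabla g(x) - g(x) \nabla \omega_1(x).
$$
By \eqref{Normalization}, for small $\eta$ one gets
$$
  d(\nabla \hat{g}(x), N_x) \ge \frac{c \kappa}{h} - \frac{C \eta}{c} \ge \frac{c \kappa}{2h}.
$$
Thus \eqref{RegOnSigma} holds on $\Sigma \setminus A$ as well, once $\tau$ is small enough. Since $\kappa$ was
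arbitrary, the proposition is proved, and with it Theorem~\ref{ThMain}.
\end{proof}

\end{document}
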